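# How Wide Must a Deep Random Network Be? The Exact Exponential Rate for Bounded Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Daniely, Frostig and Singer proved that a random network of depth $D$ with $C$-bounded activations approximates its compositional kernel once its width is about $(4C^4)^D$. They asked whether a polynomial in $D$ suffices. We show that it does not, and we determine the exact rate. For every finite set of activations, the width needed on the worst skeleton is $\Lambda^D$ up to a polynomial factor, where $\Lambda$ is given by an explicit formula. Exponential width can be forced by two activations that are harmless on their own: $\sin x$ and $2-\cos x$ each need only width $O(D^2)$, but together they need exponential width. For bounds that depend on the activations only through $C$, the optimal base is $\Theta(C)$.

## 1 Introduction

A wide network with random weights computes a representation whose inner products are close to a deterministic kernel. Daniely, Frostig and Singer [5] made this quantitative for all feed-forward architectures described by a *computation skeleton*. For the ReLU, their bound on the width is quadratic in the depth. For smooth bounded activations it is exponential. They left open whether the exponential can be removed, and conjectured that many other activations behave like the ReLU in this respect.

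We settle both points for their class of bounded activations. One obstruction is to be expected. If an activation amplifies errors in the norm of the representation, then sampling noise grows from layer to layer. Our main finding is a second obstruction, which occurs while every norm stays almost exactly right.

Suppose that some layers pull two inputs together. At finite width, the two representations have slightly different norms, and this difference can decay more slowly than the distance that the kernel predicts. It then becomes the dominant part of the true distance. If later layers push nearby points apart, they magnify this noise. We compute the width at which this happens, and prove a matching upper bound for all skeletons. Thus there is no third obstruction.

The consequences include the following.

- Whether polynomial width suffices is decided by two Gaussian integrals per activation.
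- Any mixture of the five sigmoids listed in [5] satisfies the same quadratic bound as the ReLU.
- With the activations $\sin x$ and $2-\cos x$, a network of exponential width can map distinct inputs to nearly orthogonal vectors, although its kernel preserves their distances up to a constant factor. The last layer then fails to express the kernel's bounded-norm functions.
- The base $4C^4$ can be lowered to $\Theta(C)$ and no further. If the activations are held fixed as the depth grows, the worst base is $(4+o(1))\ln^2C$.

## 2 Related work

**Width bounds.** The exponential bound of [5] is the one quoted in later work on the initialization of deep networks [7, 12]. A recent bound for smooth activations, uniform over the inputs, is also exponential in the depth [13, Theorem 19]. For fully connected ReLU networks, Buchanan, Gilboa and Wright [2] obtain a nearly linear dependence on the depth. Basteri and Trevisan [1] compare a network with its Gaussian limit by a layerwise coupling, and we use a coupling in the same spirit in Section 7.4. We know of no earlier matching upper and lower bounds on the exponential rate for the kernel.

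**Signal propagation.** The variance map, the correlation map and the ordered and chaotic phases come from Poole et al. [8] and Schoenholz et al. [10]. The idea that an unstable variance map amplifies finite-width errors is not ours: Martens et al. [7] constrain this map in order to protect the kernel approximation. We prove that case because the formula for the rate needs it.

Roberts, Yaida and Hanin [9] expand the infinite-width recursion for two nearby inputs. Their expansion contains the two susceptibilities that we use, and a term by which a difference of norms feeds into the distance. Lemma 6(d) is a finite-width version of it. Finite-width corrections for a single activation near criticality are studied in [3, 4, 6, 9]. In particular, Caesar [3] follows essentially the same three statistics as we do, to first order in the inverse width. Our contributions are the interaction between activations, its exact cost, and non-asymptotic upper bounds that hold in every phase and on every skeleton.

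## 3 Setting

**Activations.** Throughout, $G,G_1,G_2$ are independent standard Gaussians. Activations are normalized so that $\mathbb E\,\sigma(G)^2=1$, and a named activation such as $\sin x$ stands for its normalized multiple. An activation is *$C$-bounded* if it is twice continuously differentiable and $|\sigma|,|\sigma'|,|\sigma''|\le C$. A *family* $\mathcal A$ is a finite nonempty set of non-constant activations that are $C$-bounded for some $C$. The *dual* of $\sigma$ is $\hat\sigma(\rho)=\mathbb E\,\sigma(X)\sigma(Y)$, where $X,Y$ are standard jointly Gaussian variables with correlation $\rho$.

**Skeletons and kernels.** We use the model of [5]. An input is a sequence $\mathbf x=(\mathbf x^1,\dots,\mathbf x^n)$ of unit vectors. A skeleton $\mathcal S$ is a directed acyclic graph with $n$ input nodes and one output node. Each of its $|\mathcal S|$ non-input nodes $v$ carries an activation $\sigma_v$. The depth of a node is the length of the longest path to it, and the depth of $\mathcal S$ is that of its output. The $i$th input node has kernel $\langle\mathbf x^i,\mathbf y^i\rangle$, and every other node has kernel
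$$\kappa_v=\hat\sigma_v\big(\operatorname{avg}_{j\in\mathrm{in}(v)}\kappa_j\big).$$
The kernel at the output is $\kappa_{\mathcal S}$. A *chain* is a skeleton that is a path, with input space the circle $\mathbb S^1$.

**Random networks.** The network of width $r$ has $\Psi_v(\mathbf x)=\mathbf x^i$ at the $i$th input node. At every other node,
$$\Psi_v(\mathbf x)=\frac1{\sqrt r}\,\sigma_v\Big(|\mathrm{in}(v)|^{-1/2}\sum_{j\in\mathrm{in}(v)}W_{vj}\Psi_j(\mathbf x)\Big)\in\mathbb R^r,$$
where the matrices $W_{vj}$ have independent standard Gaussian entries. The empirical kernel $\kappa_{\mathbf w}(\mathbf x,\mathbf y)$ is the inner product of the representations at the output. We write $\mathcal H^R_{\mathcal S}$ and $\mathcal H^R_{\mathbf w}$ for the balls of radius $R$ in the two kernel spaces.

**Constants.** The letter $K$ and the notation $O(\cdot)$ denote constants that may change between occurrences. They depend only on the family, unless we say otherwise.

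## 4 The rate of a family

The *variance map* of $\sigma$ is $V(q)=\mathbb E\,\sigma(\sqrt q\,G)^2$. Put
$$\chi_\sigma=V'(1),\qquad a_\sigma=\chi_\sigma^2,\qquad b_\sigma=\hat\sigma'(1)=\mathbb E\,\sigma'(G)^2 .$$
To first order, a layer multiplies the squared difference between two norms by $a_\sigma$. It multiplies the squared distance between two nearby unit vectors by $b_\sigma$.

**Definition.** For activations with $b_\sigma<1<b_\psi$, let
$$\Lambda(\sigma,\psi)=\Big(\frac{a_\sigma}{b_\sigma}\Big)^{\ln b_\psi/\ln(b_\psi/b_\sigma)} .$$
The *rate* of a family is
$$\Lambda(\mathcal A)=\max\Big\{1,\ \ \max_{\sigma\in\mathcal A}a_\sigma,\ \ \max_{\sigma,\psi\in\mathcal A:\ b_\sigma<1<b_\psi}\Lambda(\sigma,\psi)\Big\},$$
where the last term is omitted if there is no such pair.

Thus $\Lambda(\mathcal A)=1$ exactly when every $a_\sigma\le1$ and there is no pair with $a_\sigma>b_\sigma$ and $b_\psi>1$.

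**Example.** The identity $\mathbb E\cos(tG)=e^{-t^2/2}$ gives the following values, where $N=\frac92-4e^{-1/2}+\frac12e^{-2}$.

| Activation | $\chi$ | $a$ | $b$ |
|---|---|---|---|
| $2-\cos x$ | $(2e^{-1/2}-e^{-2})/N$ | $\approx0.253$ | $(1-e^{-2})/(2N)\approx0.202$ |
| $\sin x$ | $2/(e^2-1)$ | $\approx0.098$ | $\coth1\approx1.313$ |

Each activation has rate $1$ on its own. The pair has rate about $1.034$.

## 5 Main results

Below, $0<\epsilon\le1$ and $0<\delta<1$. The first theorem says that $\Lambda(\mathcal A)$ is the exact base of the exponential.

**Theorem 1.** *Let $\mathcal A$ be a family with rate $\Lambda$.*

*(a) Let $\mathcal S$ be a skeleton of depth $D$ with activations in $\mathcal A$, and let*
$$r\ge K\,\frac{D^5\Lambda^D\ln(8|\mathcal S|/\delta)}{\epsilon^2}.$$
*Then for all $\mathbf x,\mathbf y$, we have $|\kappa_{\mathbf w}(\mathbf x,\mathbf y)-\kappa_{\mathcal S}(\mathbf x,\mathbf y)|\le\epsilon$ with probability at least $1-\delta$.*

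*(b) If $\Lambda>1$, there is $\epsilon_0>0$ with the following property. Let $D(r)$ satisfy $\Lambda^{D(r)}/r\to\infty$. For every large $r$, there are a chain $\mathcal S$ over $\mathcal A$ of depth at most $D(r)$ and inputs $\mathbf x,\mathbf y$ such that $|\kappa_{\mathbf w}(\mathbf x,\mathbf y)-\kappa_{\mathcal S}(\mathbf x,\mathbf y)|\ge\epsilon_0$ with probability at least $0.9$.*

Away from the boundary of the polynomial regime, we recover the bound that [5] proves for the ReLU.

**Theorem 2.** *Suppose that $a_\sigma<\min(1,b_\sigma)$ for all $\sigma\in\mathcal A$, or that $a_\sigma<1$ and $b_\sigma\le1$ for all $\sigma\in\mathcal A$. Then the conclusion of Theorem 1(a) holds for*
$$r\ge K\,\frac{D^2\ln(8|\mathcal S|/\delta)}{\epsilon^2}.$$
*This applies to the family consisting of $1/(1+e^{-x})$, $\operatorname{erf}x$, $x/\sqrt{1+x^2}$, $\tanh x$ and $\arctan x$.*

The next theorem describes how a pair of activations fails. If $b_\psi>1$, then by convexity $\hat\psi$ has a unique fixed point $\rho_*\in[0,1)$, and $\hat\psi(\rho)<\rho$ on $(\rho_*,1)$. If $\mathbb E\,\psi(G)=0$, then $\rho_*=0$.

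**Theorem 3.** *Let $b_\sigma<1<b_\psi$, and suppose that $\Lambda=\Lambda(\sigma,\psi)>\max(1,a_\sigma,a_\psi)$. Fix $\eta\in(0,1]$. Let $m=m(r)$ be such that $M=(a_\sigma/b_\sigma)^m/r$ tends to infinity and is $r^{o(1)}$. Let $m'$ be the largest integer with $b_\sigma^mb_\psi^{m'}\le\eta$. Let $\mathcal S$ be the chain of $m$ layers of $\sigma$ followed by $m'$ layers of $\psi$.*

*Then $\mathcal S$ has depth at most $\log_\Lambda(rM)$. For all fixed $\mathbf x,\mathbf y$ with $0\le\langle\mathbf x,\mathbf y\rangle<1$,*
$$\frac\eta K\le\frac{1-\kappa_{\mathcal S}(\mathbf x,\mathbf y)}{1-\langle\mathbf x,\mathbf y\rangle}\le\eta,$$
*whereas $\kappa_{\mathbf w}(\mathbf x,\mathbf x)\to1$ and $\kappa_{\mathbf w}(\mathbf x,\mathbf y)\to\rho_*$ in probability as $r\to\infty$.*

The theorem of [5] on approximating $\mathcal H^R_{\mathcal S}$ by the last layer therefore also needs exponential width. The following applies to the example of Section 4.

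**Corollary 4.** *In Theorem 3, let $\eta=1$ and $\mathbb E\,\psi(G)=0$. There is a constant $R$ such that for every $R'$ there is a distribution on $\mathbb S^1\times\{\pm1\}$, with balanced labels and independent of $r$, with the following properties. Some function in $\mathcal H^R_{\mathcal S}$ has hinge loss $0$. With probability tending to $1$, every function in $\mathcal H^{R'}_{\mathbf w}$ has hinge loss at least $0.9$.*

The constant in Theorem 1 depends on the family, whereas the bound of [5] depends only on $C$. Bounds of that kind have a different optimal base. For $C>1$, let $\Gamma(C)$ be the supremum of $\max(1,a_\sigma,b_\sigma)$ over all $C$-bounded $\sigma$.

**Theorem 5.**

*(a) For every skeleton of depth $D$ with $C$-bounded activations, the conclusion of Theorem 1(a) holds for $r\ge K_CD^4\,\Gamma(C)^D\ln(8|\mathcal S|/\delta)/\epsilon^2$, where $K_C$ depends only on $C$.*

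*(b) Let $1<\Gamma'<\Gamma(C)$. There is $\epsilon_0>0$ such that, for every large $r$, some chain of depth at most $\log_{\Gamma'}r$ with $C$-bounded activations has a pair of inputs on which the kernel error is at least $\epsilon_0$ with probability at least $0.4$.*

*(c) For large $C$, we have $0.7\,C\le\Gamma(C)\le C+1$. The supremum of $\Lambda(\mathcal A)$ over families of $C$-bounded activations is $(4+o(1))\ln^2C$ as $C\to\infty$.*

## 6 Mathematical background

We omit the subscript $\sigma$ when it is clear. We use the Hoeffding and Bernstein inequalities for bounded, sub-Gaussian and sub-exponential variables [11, Chapter 2].

**The dual activation.** By the Hermite expansion [5], $\hat\sigma(\rho)=\sum_k\beta_k\rho^k$ with $\beta_k\ge0$ and $\sum_k\beta_k=1$. Moreover $\beta_0=(\mathbb E\,\sigma(G))^2$ and $\hat\sigma''(1)=\mathbb E\,\sigma''(G)^2\le C^2$. Define
$$s(\rho)=1-|\rho|,\qquad g(s)=\frac{1-\hat\sigma(1-s)}s,\qquad g(0)=b .$$
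By convexity, $g$ is non-increasing on $[0,1]$. For non-constant $\sigma$, we have $g(1)=\operatorname{Var}\sigma(G)>0$. Also $g(s)\ge b-C^2s/2$ and $|\hat\sigma(\rho)|\le\hat\sigma(|\rho|)$. Hence
$$be^{-Ks}\le g(s)\le b,\qquad s(\hat\sigma(\rho))\ge g(s(\rho))\,s(\rho).\tag{1}$$

If $|\rho|,|\rho'|\le\bar\rho\le1$, then $|\rho'^k-\rho^k|\le|\rho'-\rho|\sum_{j<k}|\rho|^j\bar\rho^{\,k-1-j}$. Summing with the weights $\beta_k$ gives
$$|\hat\sigma(\rho')-\hat\sigma(\rho)|\le\frac{\hat\sigma(\bar\rho)-\hat\sigma(|\rho|)}{\bar\rho-|\rho|}\,|\rho'-\rho|,\tag{2}$$
where the quotient is a derivative if $|\rho|=\bar\rho$. For $\bar\rho=1$, the quotient is $g(s(\rho))$. So $\hat\sigma$ never increases an error measured relative to $s(\rho)$, as in the Schwarz–Pick lemma.

**The variance map.** Differentiating the Gaussian density shows that $|V''|$ is bounded on $[\frac12,\frac32]$ in terms of $C$ alone. We also have
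$$\chi=\tfrac12\mathbb E[\sigma(G)^2(G^2-1)]=\mathbb E[\sigma(G)\sigma'(G)G].\tag{3}$$
Put $b^*=\mathbb E[\sigma'(G)^2G^2]$. For non-constant $\sigma$, the Cauchy–Schwarz inequality gives
$$a\le b(1+2\chi),\qquad a<b^*.\tag{4}$$
The second inequality is strict because a bounded continuous solution of $x\sigma'(x)=\text{const}\cdot\sigma(x)$ is constant.

**Gram matrices.** Fix $\mathbf x,\mathbf y$. Let $\rho_v=\kappa_v(\mathbf x,\mathbf y)$, and let $\Sigma_v$ be the Gram matrix of $\Psi_v(\mathbf x),\Psi_v(\mathbf y)$. We reveal the weights node by node in topological order. Given the past, let $\Sigma=\operatorname{avg}_{j\in\mathrm{in}(v)}\Sigma_j$. Then $\Sigma_v$ is distributed as
$$\Sigma'=\frac1r\sum_{i=1}^r\binom{\sigma(X_i)}{\sigma(Y_i)}\binom{\sigma(X_i)}{\sigma(Y_i)}^{\!\top},\qquad(X_i,Y_i)\ \text{i.i.d. }N(0,\Sigma).$$
We use the coordinates
$$q=\frac{\Sigma_{11}+\Sigma_{22}}2,\qquad\Delta=\frac{\Sigma_{11}-\Sigma_{22}}2,\qquad c=\frac{\Sigma_{12}}q,\qquad t=q(1-c),$$
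with primes or subscripts inherited from the matrix. Since $\det\Sigma\ge0$,
$$\Delta^2\le q^2(1-c^2)\le2qt.\tag{5}$$

## 7 Proofs

### 7.1 A single node

The errors made at one node shrink as the two inputs approach each other. The following lemma records by how much.

**Lemma 6.** *Let $\sigma\in\mathcal A$, let $0<\tau\le\nu\le1/K$, and suppose that $|\Sigma_{ii}-1|\le\nu$ for $i=1,2$. Put $z=s(\hat\sigma(c))$. With probability at least $1-8e^{-r\tau^2}$, all of the following hold.*

*(a) $|\Sigma'_{ii}-V(\Sigma_{ii})|\le K\tau$ for $i=1,2$.*

*(b) $|\Delta'-\chi\Delta|\le K\nu|\Delta|+K\tau\sqrt z$.*

*(c) $|c'-\hat\sigma(c)|\le K\nu z+K|\Delta|\sqrt z$.*

*(d) If $c\ge0$, then $|t'-bt-(b^*-b)\Delta^2/2|\le Kt(\nu+\sqrt t)$.*

*Proof.* Part (a) is Hoeffding's inequality, and it gives $q'=1+O(\nu)$. By the mean value theorem, $\mathbb E\Delta'=(\chi+O(\nu))\Delta$.

Suppose first that $c\ge0$. Then $z=g(1-c)(1-c)$, so $z$, $1-c$ and $t$ agree up to constant factors. We can represent $U=(X+Y)/2$ and $W=(X-Y)/2$ as
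$$U=\alpha_0G_1,\qquad W=\alpha_1G_1+\alpha_2G_2,$$
where $\alpha_0,\alpha_2\ge0$ and
$$\alpha_0^2=q-\frac t2\ge\frac q2,\qquad\alpha_1=\frac\Delta{2\alpha_0},\qquad\alpha_1^2+\alpha_2^2=\frac t2.$$
Let $F(U,W)=\sigma(U+W)-\sigma(U-W)$, so that $|F|\le2C|W|$. The quantity $t'$ is an average of $r$ copies of $F^2/2$, which has sub-exponential norm $O(t)$. The quantity $\Delta'$ is an average of $r$ copies of $F\cdot(\sigma(X)+\sigma(Y))/2$, which has sub-Gaussian norm $O(\sqrt t)$. So, with the stated probability, (a) holds together with
$$|t'-\mathbb Et'|\le K\tau t,\qquad|\Delta'-\mathbb E\Delta'|\le K\tau\sqrt t.\tag{6}$$
This proves (b).

For (c), let $U_0=\sqrt{(1+c)/2}\,G_1$ and $W_0=\sqrt{(1-c)/2}\,G_2$. Then $\frac12\mathbb EF(U_0,W_0)^2=z$. The bounds on $\sigma'$ and $\sigma''$ give
$$|F(U,W)-F(U_0,W_0)|\le2C|W-W_0|+2C|W_0|\,|U-U_0|.$$
Here $U=\sqrt q\,U_0$ and $\|W-W_0\|_{L^2}\le2|\alpha_1|+\nu\sqrt{1-c}$. Therefore
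$$|\sqrt{\mathbb Et'}-\sqrt z|\le K(|\Delta|+\nu\sqrt z).$$
Since $\mathbb Et'\le Kz$, this and (6) give $t'\le Kz$ and $|t'-z|\le K(\nu z+|\Delta|\sqrt z)$. Now (c) follows from $1-c'=t'/q'$.

For (d), we have $|\alpha_0-1|\le\nu+t$ and
$$F=2\sigma'(G_1)W+O\big(W^2+|\alpha_0-1|\,|G_1W|\big).$$
Hence $\mathbb Et'=2\alpha_1^2b^*+2\alpha_2^2b+O(t(\nu+\sqrt t))$. By (5), $2\alpha_1^2=\Delta^2/2+O(t(\nu+t))$. Together with (6), this proves (d).

Now suppose that $c<0$. If $\sigma$ is even or odd, replacing $Y$ by $-Y$ reduces (b) and (c) to the previous case. Otherwise $\hat\sigma$ has nonzero coefficients of both parities. Then $|\hat\sigma|<1$ on $[-1,0]$, so $z\ge1/K$. Rescaling $X$ and $Y$ to unit variance changes $\mathbb E\,\sigma(X)\sigma(Y)$ by $O(\nu)$, and their correlation is $c+O(\nu)$. Thus $\mathbb E\Sigma'_{12}=\hat\sigma(c)+O(\nu)$. Hoeffding's inequality for the three entries of $\Sigma'$ gives (a), (b) and (c). ∎

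### 7.2 Proofs of Theorems 1(a) and 2

Both bounds come from one statement, which we will also use for the lower bound. We set $0^0=1$.

**Theorem 7.** *Let $\theta\in[0,1]$, $\lambda\ge1$ and $h\in(0,\frac12]$ satisfy*
$$\max(a_\sigma,\ a_\sigma b_\sigma^{-\theta})\le(1-h)^2\lambda^2,\qquad b_\sigma^{1-\theta}\le\lambda^2\qquad\text{for all }\sigma\in\mathcal A.$$
*Let $\mathcal S$ be a skeleton of depth $D$ over $\mathcal A$, and put $\omega_\ell(s)=s+\lambda^{2(\ell-D)}s^\theta$. Suppose that*
$$r\ge Kh^{-3}\max(h^{-2},D^2\epsilon^{-2})\,\lambda^{2D}\ln(8|\mathcal S|/\delta).$$
*Then, with probability at least $1-\delta$, every node $v$ satisfies*
$$|(\Sigma_v)_{ii}-1|\le\frac\epsilon2,\qquad|c_v-\rho_v|\le\frac\epsilon4\,\omega_{\mathrm{depth}(v)}(s(\rho_v)).$$
*In particular, $|\kappa_{\mathbf w}(\mathbf x,\mathbf y)-\kappa_{\mathcal S}(\mathbf x,\mathbf y)|\le\epsilon$.*

We first derive the two bounds from it.

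*Proof of Theorem 1(a).* Let $B=\max_\sigma b_\sigma$. We look for $\theta\in[0,1]$ such that $B^{1-\theta}\le\Lambda$ and $a_\sigma b_\sigma^{-\theta}\le\Lambda$ for all $\sigma$. If $B\le\Lambda$, take $\theta=0$. Otherwise define $\theta$ by $B^{1-\theta}=\Lambda$. If $b_\sigma\ge1$, then $a_\sigma b_\sigma^{-\theta}\le a_\sigma\le\Lambda$. If $b_\sigma<1$, the definition of the rate gives $a_\sigma/b_\sigma\le(B/b_\sigma)^{1-\theta}$, which is the required inequality.

Now apply Theorem 7 with $h=1/(2D)$ and $\lambda=\sqrt\Lambda/(1-h)$, noting that $\lambda^{2D}\le4\Lambda^D$. ∎

*Proof of Theorem 2.* Apply Theorem 7 with $\lambda=1$ and a constant $h$. Take $\theta=1$ in the first case and $\theta=0$ in the second.

Each listed sigmoid, once normalized, is a constant plus a bounded, odd, increasing function $f$ that is concave on $[0,\infty)$. For $x>0$ we have $0\le xf'(x)\le f(x)$, and the second inequality is strict for large $x$. So (3) gives
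$$0\le\chi=\mathbb E[f(G)f'(G)G]<\mathbb Ef(G)^2=g(1)\le\min(1,b).$$
Hence $a\le\chi<\min(1,b)$. ∎

*Proof of Theorem 7.* Put $\lambda_\ell=\lambda^{\ell-D}$ and
$$\tau=\sqrt{\frac{\ln(8|\mathcal S|/\delta)}r},\qquad\nu=\frac{K_1\tau\lambda^D}h,\qquad\mu=\frac{K_2\nu}{\sqrt h},\qquad\zeta_\ell=K_3\ell\mu .$$
The assumption on $r$ ensures that $\mu\le\min(h,\epsilon/D)/K_4$. Here $K_1,\dots,K_4$ are large constants chosen in this order, and the constants $K$ below do not depend on them. In particular $\nu\le\epsilon/2$, $\zeta_D\le\epsilon/4$ and $\tau\le h\nu\lambda_\ell/K_1$ for $\ell\ge0$.

Call a pair $(\Sigma,\rho)$ *$\ell$-good* if, with $s=s(\rho)$,
$$\text{(G1) }\ |\Sigma_{ii}-1|\le\nu\lambda_\ell,\qquad\text{(G2) }\ |\Delta|\le\mu\lambda_\ell s^{\theta/2},\qquad\text{(G3) }\ |c-\rho|\le\zeta_\ell\,\omega_\ell(s).$$
Input nodes are $0$-good, and the conditions weaken as $\ell$ grows. We show that a node whose predecessors are $(\ell-1)$-good is $\ell$-good whenever the event of Lemma 6 holds. That event fails with conditional probability at most $\delta/|\mathcal S|$, so a union bound finishes the proof.

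*Averaging.* Let $(\Sigma,\rho)$ be the average of the predecessors' pairs $(\Sigma_j,\rho_j)$, and let $s=s(\rho)$. The right-hand sides of (G1)–(G3) are concave in $\rho$. So (G1) and (G2) hold for the average at level $\ell-1$. For the correlation, we use the identity
$$q(c-\rho)=\operatorname{avg}_jq_j(c_j-\rho_j)+\operatorname{avg}_j(q_j-1)(\rho_j-\rho).$$
If $\rho\ge0$, then $|\rho_j-\rho|\le(1-\rho_j)+(1-\rho)$, so $\operatorname{avg}_j|\rho_j-\rho|\le2s$. The case $\rho<0$ is symmetric. Therefore
$$|c-\rho|\le(\zeta_{\ell-1}+K\nu)\,\omega_{\ell-1}(s).\tag{7}$$

*The norms.* By Lemma 6(a),
$$|\Sigma'_{ii}-1|\le\big((1-h)\lambda+K\nu\big)\nu\lambda_{\ell-1}+K\tau\le(1-h/2)\nu\lambda_\ell+K\tau\le\nu\lambda_\ell .$$
This is (G1).

*The correlation.* Let $s'=s(\hat\sigma(\rho))$, $g=g(s)$ and $\omega=\omega_\ell(s')$. By (1), $gs\le s'$ and $1/K\le g\le b$. Hence
$$g\,\omega_{\ell-1}(s)=gs+\lambda_{\ell-1}^2\,g^{1-\theta}(gs)^\theta\le\omega.$$
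By (2) and (7),
$$|\hat\sigma(c)-\hat\sigma(\rho)|\le(\zeta_{\ell-1}+K\nu)\,\omega\le\omega.$$
It follows that $z\le2\omega\le4s'^\theta$. Also $\Delta^2\le\mu^2\omega_{\ell-1}(s)\le K\mu^2\omega$. Lemma 6(c) now gives $|c'-\hat\sigma(\rho)|\le(\zeta_{\ell-1}+K\mu)\omega$, which implies (G3).

*The difference of norms.* By (1), there is a constant $K_0$ such that $s\le h/K_0$ implies $s\le e^{h/4}s'/b$. For such $s$, Lemma 6(b) gives
$$|\Delta'|\le\Big[\big((1-h)\lambda+K\nu\big)e^{h/8}\mu\lambda_{\ell-1}+K\tau\Big]s'^{\theta/2}\le\big[(1-h/2)\mu\lambda_\ell+K\tau\big]s'^{\theta/2}\le\mu\lambda_\ell s'^{\theta/2}.$$
If instead $s>h/K_0$, then $s'\ge h/K$. In that case (G1) gives
$$|\Delta'|\le\nu\lambda_\ell=\mu\lambda_\ell\sqrt h/K_2\le\mu\lambda_\ell s'^{\theta/2}.$$
So (G2) holds in both cases. ∎

### 7.3 Proofs of Theorem 3, Corollary 4 and Theorem 1(b)

We first show that the early layers create noise of order $r^{-1/2}$. Consider a chain with a single activation $\sigma$ for which $\chi\ne0$. Fix inputs with $0\le\langle\mathbf x,\mathbf y\rangle<1$, and index the nodes by depth. Let $u_\ell$ denote either $(\Sigma_\ell)_{11}-1$ for all $\ell$, or $\Delta_\ell$ for all $\ell$. In both cases $u_0=0$, and the mean value theorem gives
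$$u_\ell=\gamma_\ell u_{\ell-1}+\xi_\ell,\qquad\xi_\ell=u_\ell-\mathbb E[u_\ell\mid\Sigma_{\ell-1}].$$
Here $\gamma_\ell$ is a value of $V'$. It is taken between $1$ and $(\Sigma_{\ell-1})_{11}$ in the first case, and between the diagonal entries of $\Sigma_{\ell-1}$ in the second. With $Z_\ell=\sqrt r\,\chi^{-\ell}u_\ell$, we get
$$Z_\ell=\frac{\gamma_\ell}\chi Z_{\ell-1}+\sqrt r\,\chi^{-\ell}\xi_\ell.\tag{8}$$

**Lemma 8.** *For fixed $k\ge1$ and $r\to\infty$, $Z_k$ converges in distribution to $N(0,v_k)$, where $0<v_1\le v_k\le K\sum_{\ell=1}^ka^{-\ell}$.*

*Proof.* By the law of large numbers and induction, each $\Sigma_\ell$ converges in probability to a deterministic matrix with unit diagonal. So $\gamma_\ell\to\chi$ in probability.

Given the past, $\sqrt r\,\xi_\ell$ is a normalized sum of bounded, centered, i.i.d. variables whose variance is continuous in $\Sigma_{\ell-1}$. Its conditional characteristic function therefore converges in probability to that of a fixed centered Gaussian. Hence $\sqrt r(\xi_1,\dots,\xi_k)$ converges to a vector of independent centered Gaussians with variances at most $K$. The first variance is positive, since $\sigma^2$ is continuous and non-constant and $N(0,\Sigma_0)$ has full support. Now apply (8). ∎

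*Proof of Theorem 3.* Write $a=a_\sigma$, $b=b_\sigma$, $B=b_\psi$ and $D=m+m'$. Define $\theta$ by $1-\theta=\ln(a/b)/\ln(B/b)$. Then
$$\Lambda=B^{1-\theta}=ab^{-\theta}.$$
Since $\Lambda>\max(1,a)$, we have $0<\theta<1$. Hence $1<\Lambda<a/b$ and $a_\psi<\Lambda<B$. The depth satisfies $D\le m\ln(B/b)/\ln B=\log_\Lambda(rM)$.

*The kernel.* All $\rho_\ell$ are non-negative, and $s_\ell=1-\rho_\ell$ satisfies $s_\ell=g(s_{\ell-1})s_{\ell-1}$, with the function $g$ of the $\ell$th activation. By (1), $s_\ell\le b^\ell s_0$ for $\ell\le m$, and $s_{m+j}\le B^{j-m'}\eta s_0$ for $0\le j\le m'$. So $s_D\le\eta s_0$ and $\sum_\ell s_\ell\le K$. The lower bound in (1) then gives $s_D\ge b^mB^{m'}s_0/K\ge\eta s_0/K$.

*The norms stay close to one.* Fix $A$ with $\max(1,a,a_\psi)<A<\Lambda$. Let $\tau=\sqrt{(\ln r)/r}$ and $\nu=KDA^{D/2}\tau$. Then $\nu=r^{-\Omega(1)}$, so $D\nu\to0$. Near $1$, both variance maps are $\sqrt A$-Lipschitz. By induction using Lemma 6(a), with probability at least $1-8D/r$, we have
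$$|(\Sigma_\ell)_{ii}-1|\le K\ell A^{\ell/2}\tau\le\nu$$
and all conclusions of Lemma 6 hold at every layer. We work on this event. It gives $\kappa_{\mathbf w}(\mathbf x,\mathbf x)\to1$.

*The first $m$ layers.* Apply Theorem 7 to these layers with the above $\theta$ and with
$$h=\frac1{2m},\qquad\lambda=\frac{\sqrt\Lambda}{1-h},\qquad\epsilon=1,\qquad\delta=\frac1r.$$
The width condition holds because $\Lambda<a/b$ implies $\Lambda^m=r^{1-\Omega(1)}$. Since $s_\ell\le b^\ell$ and $\Lambda b^\theta=a$, we obtain, with probability at least $1-1/r$,
$$t_\ell\le K(b^\ell+\Lambda^{-m}a^\ell)\qquad\text{for all }\ell\le m.\tag{9}$$
In particular $t_m\to0$.

Take $u_\ell=\Delta_\ell$ in (8). The conditional variance of $\xi_\ell$ is at most $Kt_{\ell-1}/r$. By Chebyshev's inequality, with probability at least $1-K/k$, we have $|\xi_\ell|\le\ell\sqrt{t_{\ell-1}/r}$ for all $k<\ell\le m$. Also $\gamma_\ell/\chi=1+O(\nu)$. For large $r$, (8) and (9) then give
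$$|Z_m|\ge\tfrac12|Z_k|-K\sum_{\ell>k}\ell\,(b/a)^{\ell/2}-Km^2\Lambda^{-m/2}.$$
Let $r\to\infty$ and then $k\to\infty$. Since $v_k\ge v_1>0$ and $M\to\infty$, Lemma 8 shows that $Z_m^2\ge M^{-1/2}$ with probability tending to one. On this event, (5) gives
$$t_m\ge\frac{\Delta_m^2}3=\frac{a^mZ_m^2}{3r}\ge\frac{\sqrt M\,b^m}3.\tag{10}$$
So the two representations are much farther apart than the kernel predicts.

*The remaining layers magnify this distance.* Define
$$J=t+p\,\frac{\Delta^2}2,\qquad p=\frac{b^*_\psi-B}{B-a_\psi}.$$
By (4), $p>-1$. So for large $r$, (5) gives $t/K\le J\le Kt$.

If $t\le\frac12$, then $c\ge0$, and Lemma 6(b) gives $\Delta'^2=a_\psi\Delta^2+O(\nu t)$. Combining this with Lemma 6(d) and the identity $b^*_\psi-B+pa_\psi=pB$, we get
$$J'=BJ\big(1+O(\nu+\sqrt J)\big).$$
Choose a constant $t_*\in(0,\frac12)$ so small that $\bar\rho:=1-t_*/2>\rho_*$ and that, for large $r$, $t\le t_*$ implies
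$$J'\ge\sqrt B\,J,\qquad J'\ge BJe^{-K(\nu+\sqrt J)},\qquad t'\le\tfrac12.$$
Let $j$ be the first index with $t_{m+j}>t_*$, and let $j=m'$ if there is none. Until then $J$ grows geometrically, so $\sum_{i<j}\sqrt{J_{m+i}}\le K$. By (10) and the choice of $m'$,
$$\tfrac12\ge t_{m+j}\ge B^jt_m/K\ge B^{j-m'}\eta\sqrt M/K.$$
Thus $m'-j\to\infty$. In particular $t_*<t_{m+j}\le\frac12$, and so $c_{m+j}\in[0,\bar\rho]$.

*Convergence to the fixed point.* In the last $m'-j$ layers, Lemma 6(c) gives $c'=\hat\psi(c)+O(\nu)$. Since $\hat\psi(\bar\rho)<\bar\rho$, the correlation stays in $[-\bar\rho,\bar\rho]$. There, (2) gives
$$|c'-\rho_*|\le\frac{\hat\psi(\bar\rho)-\rho_*}{\bar\rho-\rho_*}\,|c-\rho_*|+K\nu,$$
and the quotient is a constant smaller than one. Hence $c_D\to\rho_*$, and $\kappa_{\mathbf w}(\mathbf x,\mathbf y)=q_Dc_D\to\rho_*$. ∎

*Proof of Corollary 4.* Fix $\mathbf x_+,\mathbf x_-$ with inner product $\frac12$, and let
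$$f=2\,\frac{\kappa_{\mathcal S}(\mathbf x_+,\cdot)-\kappa_{\mathcal S}(\mathbf x_-,\cdot)}{1-\kappa_{\mathcal S}(\mathbf x_+,\mathbf x_-)}.$$
Then $f(\mathbf x_\pm)=\pm2$. By Theorem 3, the norm of $f$ is at most a constant $R$, and $|f(\mathbf x)-f(\mathbf y)|\le R\|\mathbf x-\mathbf y\|$ whenever $\langle\mathbf x,\mathbf y\rangle\ge0$.

Choose $N$ distinct points within distance $\min(1/R,1/4)$ of each of $\mathbf x_\pm$. Label them $\pm1$ accordingly, and take the uniform distribution. Then $f$ has hinge loss $0$. The $2N$ points have non-negative inner products, so their empirical Gram matrix tends to the identity in probability. Once its operator norm is at most $2$, every function in $\mathcal H^{R'}_{\mathbf w}$ has mean absolute value at most $R'/\sqrt N$. Taking $N\ge100R'^2$ finishes the proof. ∎

*Proof of Theorem 1(b).* Suppose first that $\Lambda>\max_\sigma a_\sigma$. Then the rate is attained by a pair to which Theorem 3 applies. Take orthogonal inputs, $\eta=(1-\rho_*)/2$, and the largest $m$ with $M\le\min(\Lambda^{D(r)}/r,\ \ln r)$. The claim follows with $\epsilon_0=(1-\rho_*)/4$.

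Otherwise $\Lambda=a_\sigma=:a>1$ for some $\sigma$. We use the chain with this activation and take $u_\ell=(\Sigma_\ell)_{11}-1$. Now $v_1\le v_k\le K$ for all $k$. So there are constants $0<z_-<z_+$ such that, for every fixed $k$ and large $r$, we have $2z_-\le|Z_k|\le z_+$ with probability at least $0.95$.

Fix $k$ so large that $\sum_{\ell>k}\ell a^{-\ell/2}\le z_-/2$ and that, by Chebyshev's inequality, $|\xi_\ell|\le\ell/\sqrt r$ for all $\ell>k$ with probability at least $0.95$. Let $D$ be the largest integer with $a^{D/2}\le\eta\sqrt r$, where $\eta\le\min(1,1/(4z_+))$ is a small constant. On these two events, if $k<\ell\le D$ and $|Z_{\ell-1}|\le2z_+$, then $|u_{\ell-1}|\le\frac12$, and (8) gives
$$|Z_\ell-Z_{\ell-1}|\le K|u_{\ell-1}Z_{\ell-1}|+\ell a^{-\ell/2}\le Kz_+^2\,\frac{a^{\ell/2}}{\sqrt r}+\ell a^{-\ell/2}.$$
These bounds sum to at most $Kz_+^2\eta+z_-/2$, which is at most $z_-$ for small $\eta$. By induction, $z_-\le|Z_\ell|\le2z_+$ for $k\le\ell\le D$. Hence
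$$|\kappa_{\mathbf w}(\mathbf x,\mathbf x)-1|=|u_D|\ge z_-\eta/\sqrt a,$$
and $D\le\log_\Lambda r\le D(r)$ for large $r$. ∎

### 7.4 Proof of Theorem 5

*Part (a).* In this part the constants depend only on $C$. For $(X,Y)\sim N(0,\Sigma)$, let
$$\mathbf d(\Sigma)=(\|X+Y\|_{L^2},\ \|X-Y\|_{L^2})\in\mathbb R^2.$$
Write $\mathbf d(\rho)$ when $\Sigma$ has unit diagonal and off-diagonal entry $\rho$. We claim that
$$\|\mathbf d(\hat\sigma(\rho))-\mathbf d(\hat\sigma(\tilde\rho))\|\le\sqrt b\,\|\mathbf d(\rho)-\mathbf d(\tilde\rho)\|.\tag{11}$$
To see this, realize the pair with correlation $\rho$ as $X_\rho,Y_\rho=(d_1(\rho)G_1\pm d_2(\rho)G_2)/2$, and likewise for $\tilde\rho$. Let $P=\sigma(X_\rho)-\sigma(X_{\tilde\rho})$ and $Q=\sigma(Y_\rho)-\sigma(Y_{\tilde\rho})$. Since $1-\hat\sigma(x)\le b(1-x)$ on $[-1,1]$,
$$\mathbb EP^2\le b\,\mathbb E(X_\rho-X_{\tilde\rho})^2=\tfrac b4\|\mathbf d(\rho)-\mathbf d(\tilde\rho)\|^2,$$
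and the same holds for $Q$. The square of the left side of (11) is at most $\mathbb E(P+Q)^2+\mathbb E(P-Q)^2=2\mathbb EP^2+2\mathbb EQ^2$. This proves (11).

Let $e_\ell$ and $f_\ell$ be the largest values of $|(\Sigma_v)_{ii}-1|$ and $\|\mathbf d(\Sigma_v)-\mathbf d(\rho_v)\|$ over nodes of depth at most $\ell$. Put $\tau=\sqrt{\ln(8|\mathcal S|/\delta)/r}$. We use three more facts.

- Averaging does not increase these errors. For $f_\ell$ this is Minkowski's inequality, since each coordinate of $\mathbf d$ of an average is a root mean square.
- Rescaling $X,Y$ to unit variance changes $\mathbf d(\Sigma)$ and $\mathbf d(\mathbb E\Sigma')$ by $O(\max_i|\Sigma_{ii}-1|)$.
- Let $\bar T$ be an average of $r$ i.i.d. variables in $[0,4C^2]$ with mean $T$. By Bernstein's inequality, $|\bar T-T|\le K(\tau\sqrt T+\tau^2)$ with probability at least $1-2e^{-r\tau^2}$. This implies $|\sqrt{\bar T}-\sqrt T|\le K\tau$.

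Apply the last fact to the four quantities $\Sigma'_{ii}$ and $d_i(\Sigma')^2$ at every node. With probability at least $1-\delta$, and as long as $e_{\ell-1}\le\frac12$,
$$e_\ell\le(\sqrt\Gamma+Ke_{\ell-1})e_{\ell-1}+K\tau,\qquad f_\ell\le\sqrt\Gamma f_{\ell-1}+Ke_{\ell-1}+K\tau.$$
The assumption on $r$ makes $D^2\Gamma^{D/2}\tau$ a small multiple of $\epsilon$. Induction then gives $e_\ell\le K\ell\,\Gamma^{\ell/2}\tau\le1/(2D)$ and $f_D\le KD^2\Gamma^{D/2}\tau$. Since $\Sigma_{12}=(d_1^2-d_2^2)/4$, part (a) follows.

*Part (b).* If some $C$-bounded activation has $a_\sigma>\Gamma'$, apply Theorem 1(b) to $\{\sigma\}$. Otherwise there are a $C$-bounded $\psi$ and a number $B'$ with $\Gamma'<B'<b_\psi$.

Let $H(x)=x/3-\sin(2\pi x/3)/(2\pi)$ on $[0,3]$, extended by $0$ on the left and $1$ on the right. It is twice continuously differentiable, and $|H|,|H'|,|H''|\le1$. Choose $T$ with $\Pr(G>T)=1/(20r)$. Give the first layer the normalized activation $1-H(x-T)$. The normalizing factor tends to one, so this activation is $C$-bounded for large $r$.

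Take orthogonal inputs. With probability at least $0.9$, all $2r$ pre-activations in the first layer are at most $T$. The two inputs then have the same representation in every layer, so $\kappa_{\mathbf w}(\mathbf x,\mathbf y)=\kappa_{\mathbf w}(\mathbf x,\mathbf x)$.

On the other hand, $1-\rho_1$ is the variance of the first activation. It is at least
$$\Pr(G\le T)\Pr(G\ge T+3)=r^{-1-o(1)}.$$
Choose $s_*>0$ with $g_\psi(s_*)\ge B'$. Each layer of $\psi$ takes $s=1-\rho$ to at least $\min(B's,s_*)$. After $(1+o(1))\log_{B'}r$ such layers, we have $\kappa_{\mathcal S}(\mathbf x,\mathbf x)-\kappa_{\mathcal S}(\mathbf x,\mathbf y)\ge s_*$. So one of the pairs $(\mathbf x,\mathbf x)$ and $(\mathbf x,\mathbf y)$ has error at least $s_*/2$ with probability at least $0.45$.

*Part (c).* By Jensen's inequality, $b(b-1)\le\sum_kk(k-1)\beta_k\le C^2$. So $b\le C+1$.

By (3), $\mathbb E[\sigma(G)^2G^2]=1+2\chi$. Apply Jensen's inequality to the probability measure with density $\sigma^2$ relative to the Gaussian. For $0<y<1$,
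$$e^{y(1+2\chi)/2}\le\mathbb E\big[\sigma(G)^2e^{yG^2/2}\big]\le C^2/\sqrt{1-y}.$$
Taking $y=1-1/\ln C$ gives $-\frac12\le\chi\le(2+o(1))\ln C$. Hence $a\le(4+o(1))\ln^2C$, and $\Gamma(C)\le C+1$ for large $C$. By (4), we also have $\Lambda(\sigma,\psi)\le\max(1,a_\sigma/b_\sigma)\le(4+o(1))\ln C$. This proves both upper bounds.

For the lower bounds, the activation $\sin(\alpha x)$ with $\alpha\ge1$ has $b=\alpha^2\coth(\alpha^2)$. It is $C$-bounded for $C=\alpha^2\sqrt{2/(1-e^{-2\alpha^2})}$, so $\Gamma(C)\ge(2^{-1/2}-o(1))C$. Finally, the normalized activation $H(x-T)$ is $C$-bounded for $C=\Pr(G\ge T+3)^{-1/2}$. By (3), it has $\chi\ge(T^2-1)/2=(2-o(1))\ln C$. ∎

## 8 Discussion

**Role of chaos.** When $b_\sigma>1$, as for the normalized $\tanh$, the kernel of a deep chain has an exponentially large Lipschitz constant. Theorem 2 shows that this alone does not force exponential width. The reason is that the sampling noise shrinks together with the distance between the inputs. In Theorem 3 that proportion is lost in the contracting layers, before any expansion takes place.

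**Role of the norms.** A stable variance map is a natural requirement when choosing activations. Theorem 3 shows that it does not guarantee a good kernel approximation. In that construction, the norms of the two inputs are within $r^{-\Omega(1)}$ of their intended value at every layer. Testing each activation separately does not suffice either. By the formula for $\Lambda(\mathcal A)$, testing each pair does.

**Future work.** We have determined the exponential rates, but not the polynomial factors. We do not claim that the powers of $D$ in Theorems 1, 2 and 5 are optimal. The lower bounds are asymptotic and concern the worst skeleton of a given depth, so it remains to find the width needed by a given skeleton. It would also be useful to extend the formula to unbounded smooth activations such as GELU and softplus.
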